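# Active and Idle Layers of Hierarchical Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical kernel is obtained by applying one power series $g$ repeatedly to a base kernel. Call a layer *active* if it enlarges the reproducing kernel Hilbert space, and *idle* otherwise. In the standard examples, deep layers are either all active or all idle. We ask whether an idle layer can be followed by an active one, and which sets of active layers are possible. We answer both questions for three classical base kernels, as $g$ ranges over the series with positive coefficients and $g(1)=1$. For the exponential kernels, the layers after the first are all active or all idle, according as $g'(1)$ is infinite or finite. For the polynomial kernel on the unit ball, the possible sets are exactly the initial segments. For the Gaussian kernel, **every** subset of $\{2,3,\dots\}$ occurs, and $g$ may be taken holomorphic on an arbitrarily large disc. By contrast, an entire $g$ makes the layers after the first all active or all idle, whatever the base kernel.

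**Keywords:** hierarchical kernels, reproducing kernel Hilbert spaces, depth, Gaussian kernels, branching processes

## 1. Introduction

A kernel method searches for its predictor in the reproducing kernel Hilbert space (RKHS) $\mathcal H_K$ of a kernel $K$. One way to give such a method depth is to pass the kernel through a scalar function several times (Cho and Saul, 2009; Daniely et al., 2016). This produces the hierarchical kernels
$$K_0=K,\qquad K_n=g(K_{n-1}),\quad n\in\mathbb N. \tag{1}$$
The most basic test of whether layer $n$ adds expressive power is whether $\mathcal H_{K_n}$ is larger than $\mathcal H_{K_{n-1}}$.

Huang, Lu and Zhang (2023) carried out this test when $g$ is the exponential function or a polynomial. For $g=\exp$, they proved that every layer enlarges the space when $K$ is a Gaussian or a polynomial kernel, and that no layer after the first does so when $K$ is an exponential kernel. Their examples suggest that one layer reveals what all later layers will do. We therefore ask two questions. Can the spaces stop growing and then start again? Which sets can occur as
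$$\mathcal A(g,K)=\{n\ge2:\ \mathcal H_{K_{n-1}}\ne\mathcal H_{K_n}\}\,?$$

Let $g$ range over all power series with positive coefficients and $g(1)=1$. The three base kernels give three different answers.

| Base kernel | Sets that occur as $\mathcal A(g,K)$ | Result |
|---|---|---|
| Gaussian | all subsets of $\{2,3,\dots\}$ | Theorem 15 |
| exponential | $\emptyset$ and $\{2,3,\dots\}$ | Theorem 17 |
| polynomial, on the unit ball | $\{n:2\le n\le J\}$ with $1\le J\le\infty$ | Theorem 18 |

The first row is the main result. For example, there is a single analytic $g$ for which the hierarchical Gaussian spaces grow at a depth $n\ge 2$ exactly when $n$ is prime, in every dimension and for every bandwidth. Its radius of convergence can be as large as we please, but it cannot be infinite.

Section 2 collects the tools. Section 3 treats arbitrary base kernels and identifies functions $g$ for which irregular behaviour is impossible. Sections 4–6 prove the three rows of the table, and Section 7 lists what remains open.

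Besides Huang et al. (2023), the closest work concerns kernels of wide neural networks on the sphere. For the ReLU activation, Bietti and Bach (2021) and Chen and Xu (2021) showed that the space is essentially independent of depth. Holzmüller and Schölpple (2026) extended this to a large class of continuous activations with a singularity at zero, and found growth at every depth for discontinuous and nonlinear polynomial activations. Wherever these papers determine the chain of spaces, it is constant or strictly increasing from the second hidden layer on. Theorem 19 gives, for every $J$, a network kernel on the sphere whose space grows up to hidden layer $J$ and then stops. We know of no earlier example of a chain (1) that stops and restarts. The hierarchies of Steinwart et al. (2016) and Mohammadigohari and Sang (2027) learn new parameters in every layer and are not of the form (1).

## 2. Preliminaries

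We write $\mathbb Z_+=\{0,1,\dots\}$ and $\mathbb N_2=\{2,3,\dots\}$. A kernel on a set $X$ is a positive semi-definite function on $X\times X$, and $K\ll L$ means that $L-K$ is a kernel. By the Schur product theorem, this relation is preserved when both sides are multiplied by a kernel. The letters $C,c$ denote positive constants that may change from line to line.

**Lemma 1** (Aronszajn, 1950) *The inclusion $\mathcal H_K\subseteq\mathcal H_L$ holds if and only if $K\ll CL$ for some $C$. The RKHS of the restriction of $K$ to a subset consists of the restrictions of the functions in $\mathcal H_K$.*

We need two standard special cases; see Zhang and Zhao (2013).

**Lemma 2** *(i) Let $a,b>0$ and let $u,v\in L^1(\mathbb R^d)$ be nonnegative. The kernels*
$$K(x,y)=a+\int e^{-i(x-y)\cdot\xi}u(\xi)\,d\xi,\qquad L(x,y)=b+\int e^{-i(x-y)\cdot\xi}v(\xi)\,d\xi$$
*on $\mathbb R^d$ satisfy $\mathcal H_K\subseteq\mathcal H_L$ if and only if $u\le Cv$ almost everywhere for some $C$.*

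*(ii) A series $\sum_kc_k(x\cdot y)^k$ that converges absolutely on a ball centred at the origin is a kernel there if and only if all $c_k\ge0$.*

Part (i) follows from Bochner's theorem. For necessity in (ii), restrict to a line through the origin, apply the same $k$th difference quotient at $0$ in both variables, and let the step tend to zero. We call $u$ the spectral density of $K$.

Let $R(h)$ be the radius of convergence of a power series $h$. Denote by $\mathcal P$ the class of series $g(z)=\sum_{k\ge0}a_kz^k$ with all $a_k>0$, and put $\mathcal P_1=\{g\in\mathcal P:g(1)=1\}$. We write $g_n$ for the $n$-fold composite of $g$, so that $K_n=g_n(K)$.

We always assume that $K\ne0$ and that the series defining the $K_n$ converge. Convergence is automatic if $g$ is entire, or if $g\in\mathcal P_1$ and $K(x,x)\le1$. The coefficients of $g_n$ dominate those of $a_1g_{n-1}$. Hence $g_n\in\mathcal P$ and $\mathcal H_{K_{n-1}}\subseteq\mathcal H_{K_n}$.

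**Definition 3** *Layer $n\in\mathbb N_2$ is **active** if $\mathcal H_{K_{n-1}}\subsetneq\mathcal H_{K_n}$, and **idle** otherwise. The set of active layers is $\mathcal A(g,K)$.*

We leave out the first layer because it can enlarge the space merely by adding the constants.

For $f\in\mathcal P_1$, the coefficients of $f_n$ form the law of the $n$th generation $Z_n$ of a Galton–Watson process with offspring generating function $f$ (Athreya and Ney, 1972). Liang and Tran-Bach (2020) used this correspondence to study compositional kernels. In law, $Z_{n+1}$ is a sum of $Z_1$ independent copies of $Z_n$, and also a sum of $Z_n$ independent copies of $Z_1$.

Throughout, $Y_1,Y_2,\dots$ are independent copies of a $\mathbb Z_+$-valued variable $Y$, and $S_l=Y_1+\dots+Y_l$. The centred normal density of variance $t$ is $\varphi_t$.

**Lemma 4** *Let $Y$ have mean $\mu$, variance $\sigma^2$ and a finite third moment, and suppose that $\mathbb P(Y=0)$ and $\mathbb P(Y=1)$ are positive.*

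*(i)* (Petrov, 1975, Chapter VII) $\ \sup_{k\in\mathbb Z}|\mathbb P(S_l=k)-\varphi_{l\sigma^2}(k-l\mu)|=O(1/l)$.

*(ii)* (Fuk and Nagaev, 1971) *For $x,y>0$,*
$$\mathbb P\Big(S_l\ge l\mu+x,\ \max_{i\le l}Y_i\le y\Big)\le\Big(\frac{el\sigma^2}{xy}\Big)^{x/y}.$$

## 3. General Base Kernels

In this section $X$ and $K$ are arbitrary. With $\inf\emptyset=\infty$, define
$$\rho(K)=\inf\{r>0:\ \text{there are }N,C\text{ with }K^k\ll Cr^k(1+K)^N\text{ for all }k\in\mathbb Z_+\}.$$
This number is finite exactly when $(1+K)^{N+1}\ll C(1+K)^N$ for some $N$ and $C$. Necessity is immediate, and sufficiency follows by iterating the inequality. Equivalently, some $\mathcal H_{(1+K)^N}$ with $N\ge1$ is a reproducing kernel Hilbert algebra in the sense of Giannakis and Montgomery (2024).

The next lemma replaces an infinite series in $K$ by a polynomial. It has a probabilistic precedent: Shimura and Watanabe (2005) showed that the tail of an O-subexponential infinitely divisible law is comparable to that of a finite convolution power of its large-jump distribution.

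**Lemma 5** *Let $h$ have nonnegative coefficients and let $h(K)$ converge. If $0<r<R(h)$ and $K^k\ll Cr^kh(K)$ for infinitely many $k$, then $\rho(K)\le r$.*

**Proof** Taking $k$th roots on the diagonal gives $K(x,x)\le r$. Fix $t\in(r,R(h))$. The kernel $L=\sum_{j\ge0}t^{-j}K^j$ converges and satisfies $K^jL\ll t^jL$, so $h(K)L\ll h(t)L$. For one sufficiently large $k$ from the hypothesis,
$$t^{-k}K^kL\ll C(r/t)^kh(t)L\ll\tfrac12L.$$
Since $L=\sum_{j<k}t^{-j}K^j+t^{-k}K^kL$, we obtain
$$L\ll2\sum_{j<k}t^{-j}K^j\ll C(1+K)^k.$$
Thus $K^j\ll t^jL\ll Ct^j(1+K)^k$ for every $j$, and $\rho(K)\le t$. Let $t$ decrease to $r$. ■

**Theorem 6** *Let $g\in\mathcal P$, $R=R(g)$ and $R_n=R(g_n)$.*

*(i) If $R=\infty$, then $\mathcal A(g,K)=\emptyset$ when $\rho(K)<\infty$, and $\mathcal A(g,K)=\mathbb N_2$ when $\rho(K)=\infty$.*

*(ii) If $R<g(R)\le\infty$, then $R_n$ is strictly decreasing. Layer $n\ge2$ is idle when $\rho(K)<R_n$ and active when $\rho(K)>R_n$. In particular, every layer after an active one is active.*

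**Proof** If $h\in\mathcal P$ and $\rho(K)<R(h)$, the definition of $\rho(K)$ and Lemma 1 give $\mathcal H_{h(K)}=\bigcup_N\mathcal H_{(1+K)^N}$. This space does not depend on $h$. Since $R_n\le R_{n-1}$, both assertions of idleness follow.

Conversely, suppose that layer $n\ge2$ is idle, so that $K_n\ll CK_{n-1}$.

In case (i), we have $a_2K_{n-1}^2\ll K_n$ and $a_1^{n-1}K\ll K_{n-1}$. Hence $KK_{n-1}\ll rK_{n-1}$ for some $r>0$. It follows that
$$a_0K^k\ll K^kK_{n-1}\ll r^kK_{n-1},\qquad k\in\mathbb Z_+.$$
Lemma 5 with $h=g_{n-1}$ gives $\rho(K)<\infty$.

In case (ii), our standing assumptions imply that every $R_n$ is positive. From $g_{n+1}=g_n\circ g$ we get $g(0)<R_n\le R<g(R)$, and $R_{n+1}$ is the unique point of $(0,R)$ at which $g$ equals $R_n$. Thus $R_2<R_1$, and strict decrease follows by induction.

Now take $r\in(R_n,R_{n-1})$. The $k$th coefficient of $g_n$ exceeds $r^{-k}$ for infinitely many $k$. For these $k$ we have $K^k\ll Cr^kg_{n-1}(K)$. Lemma 5 gives $\rho(K)\le r$, and therefore $\rho(K)\le R_n$. ■

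On $\mathbb R^d$, Lemma 2(i) shows that $\rho=\infty$ for a Gaussian kernel and $\rho<\infty$ for an exponential kernel. Also, $\rho(K)=\infty$ whenever $K(x,x)$ is unbounded. For layers $n\ge2$, Theorem 6(i) therefore extends the inclusion statements in Theorems 18, 22 and 25 of Huang et al. (2023) to all entire $g\in\mathcal P$.

Case (ii) already allows an arbitrarily long pause before growth begins.

**Proposition 7** *Let $g(z)=1/(2-z)$. For every $J\ge2$ there is a kernel $K$ on an interval with $\mathcal A(g,K)=\{J,J+1,\dots\}$.*

**Proof** Induction gives $g_n(z)=\dfrac{n-(n-1)z}{n+1-nz}$, so $R_n=1+1/n$. For $0<c<1$, put $h(z)=c\sum_{j\ge0}(j+1)^{-2}z^j$. Let $K(x,y)=h(xy)$ on an interval centred at $0$ that is short enough for $K(x,x)\le1$.

If $j_1+\dots+j_k=j$, then $j_i+1\ge(j+1)/k$ for some $i$. Hence $h^k$ is dominated coefficientwise by $k^3h(1)^{k-1}h$, and $\rho(K)\le h(1)$. Conversely, by Lemma 2(ii), the relation $K^k\ll Cr^k(1+K)^N$ implies $h(1)^k\le Cr^k(1+h(1))^N$. Thus $\rho(K)=h(1)=c\pi^2/6$.

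Since $\pi^2/6>3/2$, we can choose $c$ with $R_J<\rho(K)<R_{J-1}$. Theorem 6(ii) completes the proof. ■

## 4. Hierarchical Gaussian Kernels

Let $G(x,y)=\exp(-\lambda\|x-y\|^2)$, where $\lambda>0$. We shall prescribe $\mathcal A(g,G)$ using functions with $g(R)=R$, which lie just outside the scope of Theorem 6.

Informally, a peak in the coefficients of $g$ produces a blurred peak in the spectral density, and each further layer adds a copy at twice the frequency. For the Gaussian base kernel, the relative blur decreases with depth. A central peak can therefore be hidden by two neighbouring peaks until a chosen depth, at which the three are resolved. One more peak hides it again at all greater depths.

### 4.1 Coefficients of a Composite Series

**Definition 8** *A **profile** is a continuous function $\psi:\mathbb R\to[0,\infty)$ such that $\psi(x)\le C\log(3+|x|)$ and*
$$\omega\psi(x):=\sup_{|h|\le x^{1/3}}|\psi(x+h)-\psi(x)|\to0\quad\text{as }x\to+\infty.$$
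*A $\mathbb Z_+$-valued variable $Y$ has profile $\psi$ if $k^5\,\mathbb P(Y=k)=\psi(k)+o(1)$.*

Such a variable has a finite third moment. With $\zeta$ standard normal, define
$$W_v\psi(x)=\mathbb E\,\psi(x+\sqrt{vx}\,\zeta),\qquad v\ge0,\ x>0,$$
and put $D_x=\{l\in\mathbb N:|l-x|\le x^{3/5}\}$. Considering $l\le2x$ and $l>2x$ separately, we see that
$$(l-x)^2/l\ge\tfrac12x^{1/5}\qquad\text{for }x\ge1,\ l\in\mathbb N\setminus D_x. \tag{2}$$

**Lemma 9** *Let $\tau$ have profile $\psi$, and let $v>0$ and $b\in\mathbb R$. Suppose that $c_{l,x}=\varphi_{vl}(l-x)+O(1/x)$ uniformly for $l\in D_x$. Then, as $x\to\infty$,*
$$\sum_{l\in D_x}\mathbb P(\tau=l)\,l^bc_{l,x}=x^{b-5}\big(W_v\psi(x)+o(1)\big).$$
*If $l$ is restricted to one parity, the right side is halved.*

**Proof** We have $|\partial_t\varphi_t|\le Ct^{-3/2}$ and $|\varphi_t'|\le C/t$. On $D_x$, we also have $l/x=1+O(x^{-2/5})$. Hence, uniformly for $l\in D_x$ and $y\in[l,l+2]$,
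$$(l/x)^{b-5}c_{l,x}=\varphi_{vx}(y-x)+O(x^{-9/10}),\qquad l^5\,\mathbb P(\tau=l)=\psi(y)+o(1).$$
Multiply these relations, integrate over $[l,l+1]$, and sum over $D_x$. The result is the integral of $\psi(y)\varphi_{vx}(y-x)$ over the union of these intervals, with an error $o(1)+O(x^{-3/10}\log x)$.

Outside this union, $|y-x|\ge x^{3/5}-1$. The omitted integral tends to zero because $\psi$ grows at most logarithmically. For one parity, integrate over $[l,l+2]$ instead. ■

For power laws with slowly varying factors, the next formula holds without the operator $W_v$ and is due to Bloznelis (2018). Our proof uses the same standard division into one large summand and many ordinary summands. We need profiles that fluctuate on the scale $\sqrt k$, where the smoothing is visible. The importance of this scale for random sums was observed by Asmussen et al. (1999).

**Lemma 10** *Let $Y$ have profile $\chi$, mean $\mu$ and variance $v\mu^2$, with $\mathbb P(Y=0)$ and $\mathbb P(Y=1)$ positive. Let $\tau$ be independent of the $Y_i$ and have profile $\psi$. Then*
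$$k^5\,\mathbb P(S_\tau=k)=(\mathbb E\tau)\chi(k)+\mu^4\,W_v\psi(k/\mu)+o(1).$$

**Proof** Put $x=k/\mu$. We split $\sum_{l\ge1}\mathbb P(\tau=l)\mathbb P(S_l=k)$ into three ranges.

*The range $l\le x/2$.* By Lemma 4(ii), the probability that $S_l=k$ and all summands are at most $k/12$ is $O(k^{-6})$. The probability that two summands exceed $k/12$ is $O(l^2k^{-8}\log^2k)$. By the Bonferroni inequalities,
$$\mathbb P(S_l=k)=l\sum_{0\le j<11k/12}\mathbb P(S_{l-1}=j)\,\mathbb P(Y=k-j)+O(l^2k^{-6}).$$
Here $k^5\mathbb P(Y=k-j)$ is $O(\log k)$ throughout, and equals $\chi(k)+o(1)$ uniformly for $j\le k^{1/3}$. Also, $\mathbb P(S_{l-1}>k^{1/3})\le l\mu k^{-1/3}$. Therefore
$$k^5\,\mathbb P(S_l=k)=l\chi(k)+l^2o(1),$$
with $o(1)$ uniform in this range. Since $\mathbb E\tau^2<\infty$ and $\chi(k)\mathbb E[\tau;\tau>x/2]\to0$, the range contributes $k^{-5}((\mathbb E\tau)\chi(k)+o(1))$.

*The range $l\in D_x$.* Lemma 4(i) gives $\mu\mathbb P(S_l=k)=\varphi_{vl}(l-x)+O(1/x)$. By Lemma 9, the contribution is $k^{-5}(\mu^4W_v\psi(x)+o(1))$.

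*The range $l>x/2$, $l\notin D_x$.* Here $\mathbb P(\tau=l)=O(k^{-5}\log k)$ uniformly. The walk $S_l$ is nondecreasing. If it visits $k$ at a time outside $D_x$, then
$$S_{\lfloor x-x^{3/5}\rfloor}\ge k\quad\text{or}\quad S_{\lceil x+x^{3/5}\rceil}\le k.$$
By Chebyshev's inequality, this has probability $O(k^{-1/5})$. From the first such visit on, the expected total time spent at $k$ is $1/\mathbb P(Y>0)$. Thus $\sum_{l\notin D_x}\mathbb P(S_l=k)=O(k^{-1/5})$, and the range contributes $o(k^{-5})$. ■

### 4.2 Construction of the Layer Function

Fix $0<\eta\le1/100$ and put $w=4\eta$. The polynomial
$$f_*(z)=\eta+\eta z+(1-5\eta)z^2+3\eta z^3$$
generates a probability law of mean $2$ and variance $2w$. Since $f_*(\eta)>\eta$ and $f_*(2\eta)<2\eta$, it has a fixed point $q\in(\eta,2\eta)$. As $8\eta\log(1/\eta)<1$ and $q<1/50$, we have
$$w<\gamma_*:=\frac1{2\log(1/q)}<1. \tag{3}$$

**Definition 11** *A **heat family** is a family of profiles $\psi_v\ge1$, $0\le v\le1$, such that $W_{v'}\psi_v(x)=\psi_{v+v'}(x)+o(1)$ as $x\to\infty$, whenever $v,v'\ge0$ and $v+v'\le1$.*

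Given a heat family, set $h(z)=\sum_{k\ge4}k^{-5}\psi_0(k)z^k$. Let $\tilde h$ be the polynomial of degree at most three that matches $h$ at $q$ and matches $h,h',h''$ at $1$. For sufficiently small $\varepsilon>0$, both series
$$f=f_*+\varepsilon(h-\tilde h),\qquad g(z)=f(qz)/q \tag{4}$$
have positive coefficients.

The law generated by $f$ still has mean $2$ and variance $2w$. Moreover, $f(1)=1$, $f(q)=q$ and $R(f)=1$. Consequently,
$$g\in\mathcal P_1,\qquad R(g)=1/q,\qquad g(R(g))=R(g).$$
Passing from $f$ to $g$ is the classical operation of conditioning a branching process on extinction. If $Z_n$ is the process generated by $f$, then
$$g_n(z)=\sum_{k\ge0}q^{k-1}\,\mathbb P(Z_n=k)z^k. \tag{5}$$

For $\gamma\in[0,1]$ and $j\in\mathbb Z_+$, define the profiles
$$U_j^\gamma(s)=\psi_{w+(\gamma-w)2^{-j}}(2^{-j}s)\ge1,$$
and put
$$\mathcal A_\gamma=\Big\{n+1:\ n\ge1,\ \limsup_{s\to\infty}\frac{U_n^\gamma(s)}{U_0^\gamma(s)+\dots+U_{n-1}^\gamma(s)}=\infty\Big\}.$$
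Bounded shifts change a profile by $o(1)$. Hence $\mathcal A_\gamma$ is unchanged if $s$ is restricted to an arithmetic progression.

**Proposition 12** *For every $n\ge1$, the variable $Z_n$ has a profile $\chi_n$ such that, for each $\gamma\in[0,1]$,*
$$W_\gamma\chi_n(s)=\varepsilon\sum_{j=0}^{n-1}2^{n-1+3j}\,U_j^\gamma(s)+o(1).$$

**Proof** Define $\chi_n=\varepsilon\sum_{j<n}2^{n-1+3j}U_j^0$. By (4), $Z_1$ has profile $\chi_1=\varepsilon\psi_0$.

Suppose that $Z_n$ has profile $\chi_n$. Its mean is $2^n$ and its variance is $4^nw(1-2^{-n})$. Lemma 10, with $\tau=Z_1$ and $Y=Z_n$, shows that $Z_{n+1}$ has profile $2\chi_n+\varepsilon2^{4n}U_n^0=\chi_{n+1}$.

Finally, scaling gives
$$W_\gamma U_j^0(s)=\big(W_{\gamma2^{-j}}\psi_{w-w2^{-j}}\big)(2^{-j}s)=U_j^\gamma(s)+o(1).\qquad■$$

We shall build heat families from Gaussian peaks.

**Lemma 13** *Fix $t>0$ and $a\in\mathbb R$. For $M\ge1$ and $v\in[0,1]$, put $u=(x-M)/\sqrt M$ and $B_v(x)=\varphi_{t+v}(u-a)$. Then $B_v(x)\le Ce^{-c|u|}$ on $\mathbb R$. For $x\ge1$ and $0\le v'\le1-v$,*
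$$\omega B_v(x)+|W_{v'}B_v(x)-B_{v+v'}(x)|\le CM^{-1/6}e^{-c|u|}.$$
*The constants depend only on $t$ and $a$.*

**Proof** The first bound is clear. Since $x/M\le1+|u|$, shifting $x$ by at most $x^{1/3}$ shifts $u$ by at most $M^{-1/6}(1+|u|)^{1/3}$. The mean value theorem gives the bound on $\omega B_v$.

Next, $W_{v'}B_v(x)=\varphi_{t+v+v'x/M}(u-a)$. This variance differs from $t+v+v'$ by at most $|u|/\sqrt M$, and both lie in $[t,t+1+|u|]$. For $\theta$ in this interval, $|\partial_\theta\varphi_\theta(u-a)|\le Ce^{-c|u|}$. Apply the mean value theorem again and decrease $c$. ■

**Lemma 14** *Let $\nu_{r,i}$, for $r\in\mathbb N$ and $0\le i\le I_r<\infty$, be finite nonnegative combinations of point masses on $\mathbb R$. There are integers $N_r\to\infty$ and a heat family such that, for all $\gamma\in[0,1]$ and $j\in\mathbb Z_+$,*
$$U_j^\gamma(s)=1+\sum_{r\ge1}\sum_{i=0}^{I_r}(\nu_{r,i}*\varphi_{t_{i+j}})\big(y_{r,i+j}(s)\big), \tag{6}$$
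*where*
$$t_\ell=1+(\gamma-w)2^{-\ell},\qquad y_{r,\ell}(s)=\frac{2^{-\ell}s-N_r}{\sqrt{N_r}}.$$
*Moreover, for each index $(r,i)$, the terms of the double sum with other indices add up to at most $1$ at $s=2^{i+j}N_r$.*

**Proof** Put $M_{r,i}=2^iN_r$ and
$$\psi_v=1+\sum_{r,i}B_v^{r,i},\qquad B_v^{r,i}(x)=(\nu_{r,i}*\varphi_{1+(v-w)2^{-i}})\big(y_{r,i}(x)\big).$$
With $u=(x-M_{r,i})/\sqrt{M_{r,i}}$, we have
$$\varphi_{1+(v-w)2^{-i}}\big(y_{r,i}(x)-a\big)=2^{i/2}\varphi_{2^i-w+v}(u-2^{i/2}a).$$
So $B_v^{r,i}$ is a finite combination of the functions in Lemma 13, with $M=M_{r,i}$ and with all other parameters independent of $N_r$.

Let $e_r=2^{-r}/(I_r+1)$. Choose the $N_r$ successively as powers of two, so large that the $M_{r,i}$ are distinct and the following bounds hold for all $i\le I_r$ and all admissible $v,v'$:

- (a) $B_v^{r,i}(x)\le e_r$ when $|x-M_{r,i}|\ge M_{r,i}/2$;
- (b) $B_v^{r,i}(x)\le e_r\log(3+|x|)$ for all $x$;
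- (c) $\omega B_v^{r,i}(x)+|W_{v'}B_v^{r,i}(x)-B_{v+v'}^{r,i}(x)|\le e_r$ for $x\ge1$.

Lemma 13 provides (a) and (c). Bound (b) follows from (a) for $x\le M_{r,i}/2$. For larger $x$, it holds once $N_r$ is large, because $\sup B_v^{r,i}$ does not depend on $N_r$.

By (b), $\psi_v$ is continuous and grows at most logarithmically. For each $(r,i)$, the left side of (c) tends to zero as $x\to\infty$, by Lemma 13. Since $\sum_{r,i}e_r=1$, dominated convergence shows that $(\psi_v)$ is a heat family.

Formula (6) follows by substitution. Distinct powers of two satisfy $|M-M'|\ge M'/2$, so (a) gives the last assertion. ■

Note that $t_\ell\ge1-w$, so $\varphi_{t_\ell}\le1$.

### 4.3 Prescribing the Active Layers

We can now prove the main result.

**Theorem 15** *Let $A\subseteq\mathbb N_2$ and $1<R_0<\infty$. There is $g\in\mathcal P_1$ with $R_0<R(g)<\infty$ and $g(R(g))=R(g)$ such that*
$$\mathcal A(g,G)=A$$
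*for every $d\in\mathbb N$, every $\lambda>0$, and every input space $X\subseteq\mathbb R^d$ with nonempty interior.*

**Proof** Choose $\eta$ with $2\eta<1/R_0$, and let $\gamma=\gamma_*$ be as in (3). We omit the superscript on $U_j^\gamma$.

*Step 1. For every heat family, the function (4) satisfies $\mathcal A(g,G)=\mathcal A_\gamma$.*

First let $X=\mathbb R^d$. By (5), the spectral density of $K_n=g_n(G)$ is
$$u_n(\xi)=q^{-1}\sum_{k\ge1}\mathbb P(Z_n=k)\,(4\pi\lambda k)^{-d/2}q^k\exp\Big(-\frac{\|\xi\|^2}{4\lambda k}\Big).$$
Put $s=\|\xi\|\sqrt{\gamma/(2\lambda)}$. Since $q=e^{-1/(2\gamma)}$,
$$q^k\exp\Big(-\frac{\|\xi\|^2}{4\lambda k}\Big)=e^{-s/\gamma}\exp\Big(-\frac{(k-s)^2}{2\gamma k}\Big). \tag{7}$$
By (2) and Lemma 9, there is $c>0$ such that, as $s\to\infty$,
$$
\begin{aligned}
u_n(\xi)&=c\,e^{-s/\gamma}\sum_{k\ge1}\mathbb P(Z_n=k)\,k^{(1-d)/2}\varphi_{\gamma k}(k-s)\\
&=c\,e^{-s/\gamma}s^{-(9+d)/2}\big(W_\gamma\chi_n(s)+o(1)\big).
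\end{aligned}
$$
By Proposition 12 and the bound $U_j\ge1$, the last factor is comparable to $\sum_{j<n}U_j(s)$ for large $s$. The densities are continuous and positive. Hence $u_{n+1}/u_n$ is unbounded exactly when $n+1\in\mathcal A_\gamma$. Lemma 2(i) proves the claim on $\mathbb R^d$.

Every function in $\mathcal H_{K_n}$ is a constant plus $\int\phi(\xi)e^{ix\cdot\xi}u_n(\xi)\,d\xi$, where $\int|\phi|^2u_n<\infty$. By (7), $u_n$ decays exponentially, so these functions are real analytic on $\mathbb R^d$. Restriction to a set with nonempty interior is therefore injective. By Lemma 1, it preserves both the equalities and the strict inclusions.

*Step 2. Choice of the heat family.*

If $A=\emptyset$, take $\psi_v\equiv1$. Otherwise, let $(J_r)_{r\ge1}$ be a sequence in $\{n:n+1\in A\}$ that takes each value in this set infinitely often.

By (3), the sequence $t_\ell$ is strictly decreasing. We can therefore choose $T_r\ge0$ with
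$$\exp\Big(\frac{T_r^2}2\Big(\frac1{t_{J_r}}-\frac1{t_{J_r-1}}\Big)\Big)=r.$$
Writing $\delta_a$ for the unit mass at $a$, define
$$\alpha_r=r\delta_0,\qquad\beta_r=\frac r2\exp\Big(\frac{T_r^2}{2t_{J_r-1}}\Big)(\delta_{T_r}+\delta_{-T_r}),$$
and
$$\nu_{r,i}=\begin{cases}2^{-i}\beta_r,&1\le i\le J_r,\\ 2^{-i}(\alpha_r+\beta_r),&i=0\ \text{ or }\ J_r<i\le I_r.\end{cases} \tag{8}$$
Here $I_r>J_r$ is chosen so large that $\nu_{r,I_r}$ has mass at most $2^{-r}$. Take the heat family given by Lemma 14.

Fix $n\ge1$, and set
$$Q_r(s)=(\alpha_r*\varphi_{t_n})\big(y_{r,n}(s)\big),\qquad P_r(s)=(\beta_r*\varphi_{t_n})\big(y_{r,n}(s)\big).$$
Direct calculation gives
$$\frac{P_r(s)}{Q_r(s)}=\cosh\Big(\frac{T_r\,y_{r,n}(s)}{t_n}\Big)\exp\Big(\frac{T_r^2}2\Big(\frac1{t_{J_r-1}}-\frac1{t_n}\Big)\Big). \tag{9}$$

*Step 3. If $n+1\notin A$, then $n+1\notin\mathcal A_\gamma$.*

In (6), the term $(r,i)$ of $U_n$ and the term $(r,i+1)$ of $U_{n-1}$ have the same variance and the same argument. By (8),
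$$\nu_{r,0}=2\nu_{r,1}+\alpha_r,\qquad\nu_{r,i}\le2\nu_{r,i+1}\quad(1\le i<I_r).$$
The terms with $i=I_r$ add up to at most $1$. Hence
$$U_n\le2U_{n-1}+\sum_rQ_r. \tag{10}$$

If $J_r<n$, then $\alpha_r\le2^n\nu_{r,J_r+1}$. Thus $Q_r$ is at most $2^n$ times the term $(r,J_r+1)$ of $U_{n-J_r-1}$. Summing gives
$$\sum_{r:\,J_r<n}Q_r\le2^n\sum_{j<n}U_j. \tag{11}$$

If $J_r>n$, then $t_n\ge t_{J_r-1}$, and (9) gives $Q_r\le P_r$. Since $P_r$ is twice the term $(r,1)$ of $U_{n-1}$,
$$\sum_{r:\,J_r>n}Q_r\le2U_{n-1}.$$
No $J_r$ equals $n$. We conclude that $U_n\le(4+2^n)\sum_{j<n}U_j$.

*Step 4. If $n+1\in A$, then $n+1\in\mathcal A_\gamma$.*

Take any of the infinitely many $r$ with $J_r=n$, and put $s_r=2^nN_r$. Then $y_{r,n}(s_r)=0$, so
$$U_n(s_r)\ge Q_r(s_r)=r\varphi_{t_n}(0).$$
On the other hand, (9) gives $P_r(s_r)=\varphi_{t_n}(0)\le1$. For $0\le j<n$, the term $(r,n-j)$ of $U_j$ is $2^{j-n}P_r$. By Lemma 14, the other terms of the double sum add up to at most $1$ at $s_r$. Thus $U_j(s_r)\le3$, and
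$$\frac{U_n(s_r)}{\sum_{j<n}U_j(s_r)}\ge\frac{r\varphi_{t_n}(0)}{3n}\to\infty.$$
Steps 3 and 4 show that $\mathcal A_\gamma=A$, and Step 1 completes the proof. ■

Theorem 15 shows that both hypotheses in Theorem 6 are sharp. In (i), no finite radius of convergence can replace $R=\infty$. In (ii), the inequality $g(R)>R$ cannot be weakened to $g(R)\ge R$.

## 5. Hierarchical Exponential Kernels

Let $E_p(x,y)=\exp(-\lambda\|x-y\|_p)$ with $p\in\{1,2\}$. For $k\ge1$, the spectral density of $E_p^k$ is
$$\Phi_\xi(k)=\prod_{j=1}^d\frac{k\lambda}{\pi(k^2\lambda^2+\xi_j^2)}\quad(p=1),\qquad
\Phi_\xi(k)=\frac{c_d\,k\lambda}{(k^2\lambda^2+\|\xi\|^2)^{(d+1)/2}}\quad(p=2).$$
In both cases, the derivative of $\log\Phi_\xi(k)$ with respect to $\log k$ lies in $[-d,d]$. Therefore $\Phi=\Phi_\xi$ satisfies
$$0<\Phi(k)\le\max(k/l,\,l/k)^d\,\Phi(l),\qquad k,l\in\mathbb N. \tag{12}$$
We set $\Phi(0)=0$. The next estimate is of Rosenthal type, but it does not require $\Phi$ to be monotone.

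**Lemma 16** *Suppose that $0<\mu=\mathbb EY<\infty$. There is a constant $C$, depending only on $d$ and the law of $Y$, such that every $\Phi$ with (12) and $\Phi(0)=0$ satisfies*
$$\mathbb E\Phi(S_l)\le C\big(\Phi(l)+l\,\mathbb E\Phi(Y)\big),\qquad l\in\mathbb Z_+.$$

**Proof** We may assume that $l\ge1$. For $t\ge l$, put $V_t=t^{-1}\sum_{i\le l}\min(Y_i,t)$. Since $e^z\le1+2z$ on $[0,1]$, we have $\mathbb Ee^{V_t}\le(1+2\mu/t)^l\le e^{2\mu}$. Hence $\mathbb E(1+V_t)^d\le C$.

Put $\theta=\mathbb P(Y>0)$. Hoeffding's inequality, applied to the number of nonzero summands, gives
$$\mathbb E\big[(l/S_l)^d;\,S_l>0\big]\le(2/\theta)^d+l^de^{-\theta^2l/2}\le C.$$
On the event $\max_iY_i\le l$, we have $S_l/l=V_l$. By (12), this event contributes at most $C\Phi(l)$.

Suppose instead that the maximum is $Y_i=t>l$. Then $S_l\ge t$, and (12) gives
$$\Phi(S_l)\le\Phi(t)\Big(1+t^{-1}\sum_{j\ne i}\min(Y_j,t)\Big)^d.$$
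For fixed $t$, the last factor is independent of $Y_i$ and has mean at most $C$. Summing over $i$ and $t$ gives a contribution of at most $Cl\,\mathbb E\Phi(Y)$. ■

**Theorem 17** *Let $g\in\mathcal P_1$ and $p\in\{1,2\}$, and let $X\subseteq\mathbb R^d$ have nonempty interior. Then $\mathcal A(g,E_p)=\emptyset$ if $g'(1)<\infty$, and $\mathcal A(g,E_p)=\mathbb N_2$ if $g'(1)=\infty$.*

**Proof** Suppose that $\mu=g'(1)<\infty$, and let $Z_n$ here be the process generated by $g$ itself. The spectral density of $K_n$ is $u_n(\xi)=\mathbb E\Phi_\xi(Z_n)$. Conditioning on $Z_n$ and applying Lemma 16, we obtain
$$u_{n+1}\le C(u_n+\mu^nu_1).$$
Also, $a_1^{n-1}u_1\le u_n$ for $n\ge1$. By Lemma 2(i), layer $n+1$ is idle on $\mathbb R^d$, and hence on $X$.

Now suppose that $g'(1)=\infty$ and that $K_n\ll CK_{n-1}$. Testing at two points with weights $1$ and $-1$ gives
$$1-g\big(K_{n-1}(x,y)\big)\le C\big(1-K_{n-1}(x,y)\big).$$
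As $y\to x$ with $y\ne x$, the value $K_{n-1}(x,y)$ tends to $1$ from below. This forces $g'(1)\le C$, a contradiction. ■

## 6. Hierarchical Polynomial Kernels

For the polynomial kernel, an idle layer is final, but the first idle layer can occur anywhere.

**Theorem 18** *Let $L(x,y)=(x\cdot y)^m$ on the closed unit ball of $\mathbb R^d$, where $m\in\mathbb N$. The sets $\mathcal A(g,L)$ with $g\in\mathcal P_1$ are exactly the sets $\{n\in\mathbb N_2:n\le J\}$ with $J\in\mathbb N\cup\{\infty\}$.*

**Proof** By Lemma 2(ii), layer $n$ is idle exactly when $Cg_{n-1}-g_n$ has nonnegative coefficients for some $C$. Substituting $g$ into this series shows that $Cg_n-g_{n+1}$ has the same property. So $\mathcal A(g,L)$ is an initial segment of $\mathbb N_2$.

Lemma 2(ii) also gives $\rho(L)=\infty$. By Theorem 6, the function $g(z)=e^{z-1}$ realizes $J=\infty$.

For a function $g$ constructed by (4), equation (5) and Proposition 12 with $\gamma=0$ give $\mathcal A(g,L)=\mathcal A_0$. The family $\psi_v\equiv1$ therefore realizes $J=1$.

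For $2\le J<\infty$, apply Lemma 14 to the measures (8) with
$$J_r=J-1,\qquad\alpha_r=r\delta_0,\qquad\beta_r=0,$$
choosing $I_r$ as before. Fix any $\gamma\in[0,1]$. If $n\ge J$, the proofs of (10) and (11) apply unchanged and give $U_n^\gamma\le(2+2^n)\sum_{j<n}U_j^\gamma$.

If $1\le n<J$, then $\nu_{r,n-j}=0$ for $0\le j<n$. At $s_r=2^nN_r$, Lemma 14 gives
$$U_n^\gamma(s_r)\ge r\varphi_{t_n}(0),\qquad U_j^\gamma(s_r)\le2\quad(0\le j<n).$$
Thus
$$\mathcal A_\gamma=\{2,\dots,J\}\qquad\text{for every }\gamma\in[0,1]. \tag{13}$$
Taking $\gamma=0$ completes the proof. ■

We end with a consequence for neural networks. Given $g\in\mathcal P_1$, take the activation whose coefficients in the orthonormal Hermite basis are $\sqrt{a_k}$. On the unit sphere, $g_n(x\cdot y)$ is then the covariance kernel of the infinitely wide network with $n$ hidden layers (Daniely et al., 2016). Lemma 2(ii) does not apply on the sphere, so a separate argument is needed.

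**Theorem 19** *For every integer $J\ge2$ there is $g\in\mathcal P_1$ with $R(g)>1$ such that, on the unit sphere of $\mathbb R^d$ for every $d\ge2$, the kernels $K_n(x,y)=g_n(x\cdot y)$ satisfy*
$$\mathcal H_{K_1}\subsetneq\dots\subsetneq\mathcal H_{K_J}=\mathcal H_{K_{J+1}}=\mathcal H_{K_{J+2}}=\cdots.$$

**Proof** Take the function $g$ that gives (13). The equalities follow by restriction from the ball.

Suppose that $K_{n+1}\ll CK_n$ on the sphere for some $n\ge1$. Restricting to a great circle shows that the Fourier coefficients $c_n(l)$ of $g_n(\cos\theta)$ satisfy $c_{n+1}(l)\le Cc_n(l)$.

Put $\kappa=\sqrt{1-q^2}$ and $p=(1+\kappa)/2$, so that $p(1-p)=q^2/4$. Let $b_{k,l}$ be the probability that a binomial variable with parameters $k,p$ equals $(k+l)/2$. Expanding $\cos^k\theta$ in (5) gives, for $l\ge1$,
$$c_n(l)=q^{-1}\Big(\frac{1-p}p\Big)^{l/2}\sum_{k\equiv l\ (\mathrm{mod}\ 2)}\mathbb P(Z_n=k)\,b_{k,l}.$$

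Set $s=l/\kappa$ and $\gamma=q^2/\kappa^2\in(0,1)$. For $k\in D_s$ of the same parity as $l$, Lemma 4(i) gives
$$b_{k,l}=\frac2\kappa\,\varphi_{\gamma k}(k-s)+O(1/s).$$
Hoeffding's inequality gives $b_{k,l}\le\exp(-\kappa^2(k-s)^2/(2k))$, so by (2) the other $k$ contribute $o(s^{-5})$. By Lemma 9, the sum equals
$$\kappa^{-1}s^{-5}\big(W_\gamma\chi_n(s)+o(1)\big).$$
The same holds with $n+1$ in place of $n$. Proposition 12 now shows that $n+1\notin\mathcal A_\gamma$. By (13), $n\ge J$. ■

## 7. Conclusion

Whether one layer predicts the effect of the next depends on both the base kernel and the layer function. For entire functions with positive coefficients, the second layer decides all later ones. For general normalized power series, this remains true for the exponential kernels. For the polynomial kernel, only idleness persists. For the Gaussian kernel, the behaviour of any collection of layers places no restriction on the others.

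These results compare the spaces as sets. They make no claim about prediction error at a given sample size, and the functions built in Section 4 are not proposed for practical use.

Three questions remain open. Theorem 6(ii) does not decide the single layer, if there is one, at which $\rho(K)=R_n$. We have not classified the active sets for general base kernels when $g(R)<R$. Finally, we do not know whether the spaces of $g_n(x\cdot y)$ on a sphere, with $g\in\mathcal P_1$, can stop growing and then start again.
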